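# How Often to Prompt: Two Phase Transitions of Functional EM for Panel Counts with Missing Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

In mobile health studies, each of $n$ participants is prompted about $K$ times for the number of events since the last prompt, and some answers are missing. Functional EM estimates the mean function from such data, but its theory treats $K$ as bounded. We study the limit of the algorithm at a fixed time when $K$ may grow at any polynomial rate. We assume a fixed event process on a fixed window, prompts and nonresponse independent of the events, and a regular random design whose reported intervals have length of order $1/K$.

The error is $O_p\{(nK^2)^{-1/3}+n^{-1/2}\}$. Its limit is Chernoff's law if $K\ll n^{1/4}$, and the sum of independent Gaussian and Chernoff variables if $K\asymp n^{1/4}$. If $n^{1/4}\ll K\ll n$, the estimator is first-order equivalent to an oracle that sees the exact event times in the reported intervals.

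Missing counts create a second threshold. Suppose that counts are missing completely at random with a fixed probability in $(0,1)$ and nobody drops out. When $K\gtrsim n$, functional EM exceeds the oracle by an amount of exact order $n^{-1/2}$. In this model it therefore matches the oracle if and only if $n^{1/4}\ll K\ll n$. A simple correction removes the upper threshold. No estimator removes the lower one without further smoothness.

## 1. Introduction

Studies of smoking and other repeated behaviors often rely on ecological momentary assessment (EMA). A phone prompts the participant at random times and asks how many events occurred since the previous prompt. The answers form panel count data, and the usual summary is the mean function $\Lambda^*(t)$, the expected number of events by time $t$.

Some answers are missing or unreliable. Moreno et al. (2020) proposed a functional EM algorithm for this problem. It fills each missing count with its fitted mean and then calls a complete-data estimator, such as the nonparametric maximum likelihood estimator (NPMLE) of Wellner and Zhang (2000).

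The theory for this algorithm was inherited from clinical studies with a few visits per patient. It keeps the number $K$ of observations bounded and gives the rate $n^{-1/3}$. EMA is different. The smoking study of Moreno et al. has 125 participants and aims for roughly 40 prompts each, and the investigator chooses the prompt rate. Bounded-$K$ theory cannot say what an extra prompt is worth, when self-reports are as good as exact event times, or which limit law should be used for inference.

We answer these questions for the limit $\hat\Lambda$ of functional EM with an exact NPMLE M-step. The benchmark is the Nelson–Aalen estimator $\Lambda^{\rm or}$ computed from the exact event times in the reported intervals. The event process need not be Poisson. Under the independence and design assumptions of Section 5.1, there are four regimes.

| Prompts per participant | Behavior of $\hat\Lambda(t)-\Lambda^*(t)$ |
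|---|---|
| $K\ll n^{1/4}$ | Chernoff limit, at rate $(nK^2)^{-1/3}$ |
| $K\asymp n^{1/4}$ | Gaussian plus independent Chernoff, at rate $n^{-1/2}$ |
| $n^{1/4}\ll K\ll n$ | The oracle's Gaussian limit, at rate $n^{-1/2}$ |
| $K\gtrsim n$ | The oracle's error plus a positive bias of order $n^{-1/2}$ |

The last row assumes that counts are missing completely at random (MCAR) with a fixed probability in $(0,1)$, and that there is no dropout. With complete data that row disappears.

The bias has a simple source. When prompts are very frequent, an interval containing an event often overlaps no other such interval. The likelihood then places the event at the moment in that interval when the fewest participants happened to report, and it divides by this unusually low response rate. These errors all have the same sign and accumulate over time.

The analysis faces three difficulties.

1. The NPMLE has no explicit form, and its local error must be separated from error accumulated over about $K$ intervals. We prove a gradient estimate for the linearized score whose constant does not depend on $K$.
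2. Linearization needs uniform control of the fitted increments. We obtain it by deforming noiseless counts into the observed ones.
3. Near $K\asymp n$, linearization fails. There we use a likelihood inequality below the threshold and an exchange argument above it.

The paper makes three contributions. (1) We prove the rate and the limit laws in the first three rows. (2) We prove the bias in the last row, which shows that the window $n^{1/4}\ll K\ll n$ is sharp. (3) We give a correction for this bias, a lower bound for the first threshold, and confidence intervals valid throughout $K\ll n$.

## 2. Related Work

Wellner and Zhang (2000) proved consistency of the panel count NPMLE. They derived pointwise limits for a pseudo-likelihood estimator and for a one-step "toy" version of the NPMLE, leaving the NPMLE itself open. Wellner and Zhang (2007) obtained the rate $n^{-1/3}$ in an integrated norm. Lu et al. (2007) improved the rate with splines under more smoothness, and Balakrishnan and Zhao (2009) treated smooth functionals. Recent work such as Sun et al. (2026) also keeps the visit scheme fixed. To our knowledge, neither threshold above has been identified before.

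**EM theory.** Moreno et al. (2020) prove consistency for bounded $K$, a small missingness probability and a good initialization. Their conference version adds an integrated error bound of order $n^{-1/3}$. We need only the fact that EM maximizes the observed likelihood, which follows by the classical argument of Csiszár and Tusnády (1984).

**Interval censoring.** Groeneboom (1996) proved a Chernoff limit for the NPMLE under a fixed design with two separated inspections. His proof controls nonlocal terms through smooth functionals; see also Geskus and Groeneboom (1997). We use his switching method for the local limit, together with the argmax method of Kim and Pollard (1990). Our use of self-consistency and of clusters of overlapping intervals goes back to Turnbull (1976).

**Other phase transitions.** Tang et al. (2012) found a Gaussian-to-Chernoff transition for current status data on a refining grid, with one inspection per subject. Cai and Yuan (2011) and Zhang and Wang (2016) study the passage from sparse to dense functional data. There, $n^{1/4}$ is the threshold for smoothing a twice differentiable mean. Here it arises with one derivative and no smoothing.

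## 3. Model

### 3.1. Complete Data

Let $N$ be a counting process on $[0,1]$ with $N(0)=0$ and mean function $\Lambda^*$. A participant is prompted at times $0=T_0<T_1<\dots<T_K\le1$.

For an interval $e=(u,v]$ and a function $F$, write $F(e)=F(v)-F(u)$. Put $X_e=N(e)$ and $m_e=\Lambda^*(e)$. Complete data consist of the intervals $e_j=(T_{j-1},T_j]$ and their counts, for $n$ independent and identically distributed participants.

### 3.2. Missing Data

Let $R_j=1$ if the count on $e_j$ is reported, and $R_j=0$ otherwise. We call $(K,T,R)$ the *design*. Its law may depend on $n$, and we write $\bar K=\mathbb EK$. Define

$$\mu_n=\frac1n\sum_{i,j}R_{ij}\delta_{e_{ij}},\qquad \mu=\mathbb E\mu_n,\qquad p_n(s)=\mu_n\{e\ni s\},\qquad p(s)=\mu\{e\ni s\}.$$

In integrals against $\mu_n$, each interval carries its own count $X_e$. The observed working log-likelihood is

$$\ell_n(\Lambda)=\int\{X_e\log\Lambda(e)-\Lambda(e)\}\,d\mu_n .$$

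Let $Y_i(s)$ indicate that $s$ lies in a reported interval of participant $i$. The oracle (Lawless and Nadeau, 1995) is

$$\Lambda^{\rm or}(t)=\frac1n\sum_i\int_0^t\frac{Y_i}{p_n}\,dN_i .$$

## 4. EM Algorithm

### 4.1. E-Step

Given $\Lambda^{(k)}$, replace each missing count $X_e$ by $\Lambda^{(k)}(e)$.

### 4.2. M-Step

Let $\Theta_n$ be the nondecreasing right-continuous step functions that vanish at $0$ and jump only at the pooled prompt times. Take $\Lambda^{(k+1)}$ to maximize the completed log-likelihood over $\Theta_n$.

### 4.3. Algorithm

Start from any $\Lambda^{(0)}\in\Theta_n$ that jumps at every prompt time, and alternate the two steps.

**Proposition 1.** *The iterates are bounded, and every limit point maximizes $\ell_n$.*

From now on, $\hat\Lambda$ is any measurable choice of maximizer of $\ell_n$ over $\Theta_n$. With the convention $0/0=0$, define the cumulative score

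$$W_\Lambda(s)=\int_{e\ni s}\Big\{\frac{X_e}{\Lambda(e)}-1\Big\}d\mu_n .$$

**Lemma 1 (Optimality).** *A maximizer $\Lambda$ over $\Theta_n$ also maximizes $\ell_n$ over all nondecreasing functions. It satisfies $W_\Lambda\le0$, with equality at its jumps. For bounded $\varphi$,*

$$\int\varphi\,p_n\,d\Lambda=\int \frac{X_e}{\Lambda(e)}\Big(\int_e\varphi\,d\Lambda\Big)d\mu_n. \tag{1}$$

*This remains true when the counts are arbitrary nonnegative numbers.*

*Proofs.* See Appendix A.1.

## 5. Theory

Section 5.1 lists the assumptions, and Section 5.2 defines the linearized score. Section 5.3 bounds its inverse. Section 5.4 derives an expansion of $\hat\Lambda(t)$ and the two main theorems. Section 5.5 gives the correction, the confidence intervals and the lower bound.

### 5.1. Assumptions

Fix $t\in(0,1)$. The gap scale is $\delta=\delta_n\ge n^{-C_0}$. The positive constants $\alpha,c_0,C_0,k_0$ do not depend on $n$, and neither do the constants implied by $\lesssim$.

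Let $J=[\tau_0,1]$, where $\alpha\delta\le\tau_0\le\delta/2$ and $\tau_0+c_0\delta\le t$. Let $S=\{0\}\cup J$. Let $\nu$ be Lebesgue measure on $J$ plus an atom of mass $\delta$ at $0$. Write $\|f\|_{BV}$ for the supremum of $|f|$ plus its total variation.

1. The design is independent of $N$, and the law of $N$ does not depend on $n$. The derivative $\lambda$ of $\Lambda^*$ takes values in $[c_0,C_0]$ and is continuous at $t$. For every interval $e$, $\mathbb E\exp\{c_0N(e)\}-1\le C_0|e|$.
2. The prompts $T_1,\dots,T_K$ lie in $J$. Every interval $e_j$ has length at least $\alpha\delta$, and every reported one has length at most $\delta$.
3. The measure $\mu$ has a density $g(u,v)$ with respect to $\nu\otimes\nu$. Extended symmetrically, $g$ vanishes unless $\alpha\delta\le|u-v|\le\delta$. For every $s\in S$, $\|g(s,\cdot)\|_{BV(J)}\le C_0\delta^{-2}$.
4. Let $\Gamma=\delta g$, and let $\Gamma^{(j)}$ be its $j$-fold composition with respect to $\nu$. Then $\sum_{j\le k_0}\Gamma^{(j)}(s,y)\ge c_0/\delta$ whenever $s,y\in S$ and $|s-y|\le\delta$.
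5. The coverage satisfies $\int_J|p'|+\delta\|p'\|_{BV(J)}\le C_0$.
6. The functions $d$ and $\sigma^2$ of Section 5.2 satisfy $d(s_n)/d(t)\to1$ and $\sigma^2(s_n)/\sigma^2(t)\to1$ whenever $s_n-t=o(\delta)$. Also $\sigma^2(t)\ge c_0\delta^{-2}$.

Assumption 4 says that nearby times are linked by short chains of reported intervals. Assumption 5 says that the response rate does not oscillate from one interval to the next. Responses may depend on the prompt times and on each other. Section 6 verifies the assumptions for renewal prompts.

Some results use a more specific model.

**Condition M.** The $R_j$ are independent Bernoulli$(1-\epsilon)$ variables, independent of the prompts and of $N$, with $\epsilon\in[0,1)$ fixed. All intervals have length at most $\delta$, and $T_K\ge1-\delta\ge t$.

### 5.2. Measures, Operators and Scales

For $s\in J$ and a bounded function $f$ on $S$, define

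$$w(s,y)=\frac{g(s,y)}{|\Lambda^*(s)-\Lambda^*(y)|},\qquad d(s)=\int w(s,y)\,\nu(dy),$$

$$\Pi f(s)=\frac1{d(s)}\int w(s,y)f(y)\,\nu(dy),\qquad Af(s)=\int_{e\ni s}\frac{f(e)}{m_e}\,d\mu .$$

Set $\Pi f(0)=f(0)$. Thus $\Pi$ is a local average and $-A$ is the linearized population score. Differentiating gives

$$(Af)'=-d\,(f-\Pi f)\ \text{ a.e. on }J,\qquad Af(1)=0. \tag{2}$$

We measure local oscillation by

$$\Omega(f)=\delta^{-1}\sup\{|f(s)-f(y)|:\ s,y\in S,\ |s-y|\le\delta\}.$$

The contribution of the prompt $T_j$ to the score is

$$\zeta_j=R_{j+1}\Big(\frac{X_{e_{j+1}}}{m_{e_{j+1}}}-1\Big)-R_j\Big(\frac{X_{e_j}}{m_{e_j}}-1\Big),\qquad R_{K+1}=0.$$

Let $\sigma^2$ be the density of the measure $\mathbb E\sum_{j\ge1}\zeta_j^2\,1\{T_j\in\cdot\}$. Assumptions 1–3 give $\sigma^2\lesssim\delta^{-2}$. For a Poisson process, $\sigma^2=d$.

The two components of the error are described by

$$r_n=\Big\{\frac{4\lambda(t)\sigma^2(t)}{n\,d(t)^2}\Big\}^{1/3},\qquad L_n=\frac1n\sum_i\int_0^t\frac{Y_i}{p}\,d(N_i-\Lambda^*),\qquad \gamma_n^2=n\operatorname{Var}L_n .$$

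Throughout, $G$ is standard normal. The variable $Z=\arg\max_z\{\mathbb B(z)-z^2\}$ has Chernoff's distribution, where $\mathbb B$ is a two-sided Brownian motion independent of $G$.

### 5.3. Population Theory

Assumptions 1–6 are in force for the rest of the paper.

**Lemma 2 (Local Connectivity).** *For $\kappa\in\{1,2\}$ and every interval $I$ of length at most $\delta$,*

$$\delta^{-2}\int_I\int_I|f(x)-f(y)|^\kappa\,d\nu\,d\nu\lesssim\int_{e\text{ within }k_0\delta\text{ of }I}|f(e)|^\kappa\,d\mu. \tag{3}$$

*Moreover $d\asymp\delta^{-2}$, and $\|d\|_{BV}\lesssim\delta^{-2}$ on intervals of length $\delta$. Finally $\bar K\asymp1/\delta$, and $p\gtrsim1$ on $(0,\max(t,1-\delta)]$.*

In particular, $r_n\asymp(n\bar K^2)^{-1/3}$ and $\gamma_n\lesssim1$.

**Lemma 3 (Gradient Estimate).** *Let $h$ be bounded and measurable on $S$. Put $H=\Pi h$ and $\eta=\sup_J|Ah|$. Then:*

(i) *$|\int_I k\,(h-H)\,ds|\lesssim\eta\delta^2\|k\|_{BV(I)}$ for every interval $I\subset J$ of length at most $2\delta$;*

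(ii) *$\Omega(H)\lesssim\eta$.*

*Proofs.* See Appendices A.2 and A.3.

### 5.4. Sample Theory

We treat $\delta\ge n^{-2/3}$ and $\delta<n^{-2/3}$ separately. This dividing point is only a convenience.

In the first range, set $\rho=\{\log n/(n\delta)\}^{1/4}$ and $J^\circ=[\tau_0+\rho^2\delta,\,1-\rho^2\delta]$. We call the two components of $J\setminus J^\circ$ the *layers*. Monotone estimators can be erratic there, so we clip them. For $s\in J$, let $\Lambda^\circ(s)$ be the value of $\Lambda$ at the nearest point of $J^\circ$. On $[0,\tau_0]$, extend $\Lambda^\circ$ proportionally to $\Lambda^*$.

**Proposition 2 (Uniform Local Control).** *Let $\delta\ge n^{-2/3}$, $h=\hat\Lambda^\circ-\Lambda^*$ and $H=\Pi h$. With probability tending to one,*

$$\Omega(h)\lesssim\rho,\qquad \sup_J|Ah|\lesssim\rho^2,\qquad \Omega(H)\lesssim\rho^2 .$$

The next result isolates a term that comes from fluctuations in coverage:

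$$B_n=-\int_0^t\frac{p_n-p}{p}\,d(\hat\Lambda-\Lambda^*).$$

**Proposition 3 (Expansion).** *We have $\Lambda^{\rm or}(t)-\Lambda^*(t)=L_n+o_p(n^{-1/2})$ and*

$$\hat\Lambda(t)-\Lambda^{\rm or}(t)=r_nZ_n+B_n+o_p(r_n+n^{-1/2}).$$

*Here $Z_n=\{h(t)-H(t)\}/r_n$ if $\delta\ge n^{-2/3}$, and $Z_n=0$ otherwise. Always $B_n=O_p(n^{-1/2})$. If $n\delta\to\infty$, then $B_n=o_p(n^{-1/2})$.*

**Proposition 4 (Local Limit).** *If $\delta\ge n^{-2/3}$ and $\gamma_n\to\gamma$, then $(\sqrt nL_n,Z_n)\Rightarrow(\gamma G,Z)$.*

*Proofs.* See Appendices B.2–B.4.

**Theorem 1 (From Chernoff to Gauss).** *Under Assumptions 1–6:*

(a) *$\hat\Lambda(t)-\Lambda^*(t)=O_p\{(n\bar K^2)^{-1/3}+n^{-1/2}\}$.*

(b) *If $\bar K=O(n^{1/4})$ and $\gamma_n\to\gamma$, then*

$$\Big(\sqrt n\{\Lambda^{\rm or}(t)-\Lambda^*(t)\},\ \frac{\hat\Lambda(t)-\Lambda^{\rm or}(t)}{r_n}\Big)\Rightarrow(\gamma G,Z).$$

*Hence $\{\hat\Lambda(t)-\Lambda^*(t)\}/r_n\Rightarrow Z$ if $\bar K\ll n^{1/4}$. If instead $\sqrt n\,r_n\to c\in(0,\infty)$, then $\sqrt n\{\hat\Lambda(t)-\Lambda^*(t)\}\Rightarrow\gamma G+cZ$.*

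(c) *If $n^{1/4}\ll\bar K\ll n$, then $\hat\Lambda(t)-\Lambda^{\rm or}(t)=o_p(n^{-1/2})$.*

*Proof.* Pass to subsequences on which $\gamma_n$ converges and $\delta$ stays in one of the two ranges. Combine Propositions 3 and 4, noting that $\sqrt n\,r_n\asymp(n^{1/4}/\bar K)^{2/3}$. ∎

**Theorem 2 (Bias from Missing Counts).** *Suppose also that Condition M holds with $\epsilon>0$, and that $\liminf\bar K/n>0$. Then there is a constant $b>0$ such that*

$$\mathbb P\big(\sqrt n\{\hat\Lambda(t)-\Lambda^{\rm or}(t)\}\ge b\big)\to1.$$

*Proof.* See Appendix C.1.

**Corollary 1 (The Sharp Window).** *Assume Condition M. If $\epsilon>0$, then*

$$\hat\Lambda(t)-\Lambda^{\rm or}(t)=o_p(n^{-1/2})\quad\Longleftrightarrow\quad n^{1/4}\ll\bar K\ll n .$$

*If $\epsilon=0$, the left side holds if and only if $\bar K\gg n^{1/4}$.*

*Proof.* Apply Theorems 1 and 2 along subsequences. If $\epsilon=0$, then $p_n=p=1$ on $(0,t]$, so $B_n=0$ in Proposition 3. ∎

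### 5.5. Extending to Correction, Inference and Optimality

Let $\hat p$ be the fraction of all prompts that were answered, and set

$$\tilde\Lambda(t)=\frac1{\hat p}\int_0^tp_n\,d\hat\Lambda .$$

**Corollary 2 (Correction).** *Under Condition M, Theorem 1 holds for $\tilde\Lambda$, and part (c) holds for all $\bar K\gg n^{1/4}$.*

The limits in Theorem 1 are symmetric, so the HulC method of Kuchibhotla et al. (2024) applies. It needs no tuning and no knowledge of the regime.

**Corollary 3 (Confidence Intervals).** *Suppose $\bar K\ll n$ and $\liminf\gamma_n>0$. Split the participants into a fixed number $k$ of equal groups and compute $\hat\Lambda(t)$ in each. The range of these estimates covers $\Lambda^*(t)$ with probability tending to $1-2^{1-k}$. Under Condition M, the same holds for $\tilde\Lambda$ without the restriction $\bar K\ll n$.*

**Proposition 5 (Lower Bound).** *Let $N$ be Poisson, let $\bar K=O(n^{1/4})$, and fix $a\in(0,1]$. There are Poisson mean functions $\Lambda_n$, converging uniformly to $\Lambda^*$ and with intensities in $[c_0/2,2C_0]$, such that $\Lambda_n(t)-\Lambda^*(t)=ar_n$. For large $n$, the laws of the observed data under $\Lambda_n$ and $\Lambda^*$ are within total variation distance $Ca^{3/2}$, with $C$ independent of $a$.*

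*Consequently, for small $a$, no estimator has error $o_p(r_n)$ under both. Nor can any estimator have the oracle's root-$n$ Gaussian limit under both.*

*Proofs.* See Appendix C.2.

## 6. Example: Renewal Prompts

Let the gaps be independent copies of $\delta U$, with prompting continued until time $1$, and let $\delta\to0$ with $\delta\ge n^{-C_0}$. Suppose that $U$ has a density $f$ of bounded variation, supported on $[\alpha,1]$ and bounded below there, with $\alpha<1/2$. Let counts be MCAR with probability $\epsilon<1$. Let $N$ be Poisson with intensity $V\lambda$, where $\lambda$ is as in Assumption 1 and the frailty $V$ has mean one and an exponential moment.

Take $\tau_0=\alpha\delta$, and let $\varrho$ be the renewal density of $U$. Then, for $u<v$,

$$g(u,v)=(1-\epsilon)\delta^{-2}\varrho(u/\delta)\,f\{(v-u)/\delta\},$$

with $\varrho(0)$ read as $1$. The renewal equation shows that $\varrho$ is bounded above and below on $[\alpha,\infty)$, with bounded variation on unit intervals, uniformly.

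This gives Assumption 3. It also gives $g\gtrsim\delta^{-2}$ at all distances in $[\alpha\delta,\delta]$, and hence Assumption 4 with $k_0=2$. Assumption 5 holds because $p=1-\epsilon$ on $(0,1-\delta]$.

Finally, $\sigma^2=d+O(1/\delta)$ and $\varrho(x)\to1/\mathbb EU$. So Assumption 6 holds, and

$$r_n\sim\Big\{\frac{2\lambda(t)^2}{(1-\epsilon)\,n\bar K^2\,\mathbb E[U]\,\mathbb E[1/U]}\Big\}^{1/3},\qquad \gamma^2=\operatorname{Var}N(t)+\frac{\epsilon}{1-\epsilon}\Lambda^*(t).$$

Below the first threshold, doubling the number of prompts is worth as much as quadrupling the number of participants. Inside the window, additional prompts have no first-order value.

## 7. Discussion

For a regular design, functional EM needs only slightly more than $n^{1/4}$ prompts per participant to match an estimator that sees exact event times. With missing counts it stops matching that estimator once prompts are as numerous as participants.

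Our asymptotics keep the event process fixed. The condition $\bar K\gtrsim n$ therefore means that the whole cohort has a bounded expected number of events per gap, so the bias concerns rare events. We determine its sign and order, but not its constant.

The results are pointwise and concern the limit of EM with an exact M-step. They do not cover nonresponse that depends on the counts, study windows that grow with $n$, or spline M-steps.

## References

Balakrishnan, N. and Zhao, X. (2009). New multi-sample nonparametric tests for panel count data. *Ann. Statist.* 37, 1112–1149.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* 39, 2330–2355.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 251–270.

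Csiszár, I. and Tusnády, G. (1984). Information geometry and alternating minimization procedures. *Statist. Decisions*, Suppl. 1, 205–237.

Geskus, R. and Groeneboom, P. (1997). Asymptotically optimal estimation of smooth functionals for interval censoring, part 2. *Statist. Neerlandica* 51, 201–219.

Groeneboom, P. (1996). Lectures on inverse problems. In *Lecture Notes in Mathematics* 1648. Springer.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18, 191–219.

Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. *J. R. Stat. Soc. B* 86, 586–622.

Lawless, J. F. and Nadeau, C. (1995). Some simple robust methods for the analysis of recurrent events. *Technometrics* 37, 158–168.

Lu, M., Zhang, Y. and Huang, J. (2007). Estimation of the mean function with panel count data using monotone polynomial splines. *Biometrika* 94, 705–718.

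Moreno, A., Wu, Z., Yap, J., Wetter, D., Lam, C., Nahum-Shani, I., Dempsey, W. and Rehg, J. M. (2020). A functional EM algorithm for panel count data with missing counts. arXiv:2003.01169. Conference version: A robust functional EM algorithm for incomplete panel count data, *NeurIPS*.

Sun, D., Guo, Y., Li, Y., Tu, W. and Sun, J. (2026). A robust approach for regression analysis of panel count data with time-varying covariates. arXiv:2611.33607.

Tang, R., Banerjee, M. and Kosorok, M. R. (2012). Likelihood based inference for current status data on a grid. *Ann. Statist.* 40, 45–72.

Turnbull, B. W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. *J. R. Stat. Soc. B* 38, 290–295.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wellner, J. A. and Zhang, Y. (2000). Two estimators of the mean of a counting process with panel count data. *Ann. Statist.* 28, 779–814.

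Wellner, J. A. and Zhang, Y. (2007). Two likelihood-based semiparametric estimation methods for panel count data with covariates. *Ann. Statist.* 35, 2106–2142.

Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. *Ann. Statist.* 44, 2281–2321.

## A. Proofs Related to the Algorithm and the Population Theory

We write "w.h.p." for "with probability tending to one". Divide $J$ into consecutive left-closed *blocks* $J_1,\dots,J_L$ of equal length between $c\delta$ and $\delta/2$.

### A.1. Proofs of Lemma 1 and Proposition 1

The function $\ell_n$ depends only on the values of $\Lambda$ at the prompts. It is concave and tends to $-\infty$ when a reported increment grows. So a maximizer exists, and it is also a maximizer over all nondecreasing functions. The number $W_\Lambda(s)$ is the derivative of $\ell_n$ in the direction of a unit jump at $s$. This gives the sign conditions. Identity (1) is the equation $\int\varphi W_\Lambda\,d\Lambda=0$.

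For Proposition 1, let $\mu_n^c$ be the analogue of $\mu_n$ for missing intervals. Fix $\Lambda\in\Theta_n$, and write $x=\Lambda(e)$ and $x_k=\Lambda^{(k)}(e)$. By induction, $x_k>0$ on missing intervals. Set

$$D_k=\int\{x\log(x/x_k)-x+x_k\}\,d\mu_n^c\ge0.$$

Concavity, optimality of the M-step, and $1-1/y\le\log y$ give, in that order,

$$\ell_n(\Lambda)-\ell_n(\Lambda^{(k+1)})\le\int\Big(\frac{X_e}{x_{k+1}}-1\Big)(x-x_{k+1})\,d\mu_n\le\int\Big(1-\frac{x_k}{x_{k+1}}\Big)(x-x_{k+1})\,d\mu_n^c\le D_k-D_{k+1}.$$

Taking $\Lambda=\Lambda^{(k)}$ shows that the likelihood does not decrease. Taking $\Lambda=\hat\Lambda$ gives $D_k\le D_0$ and $\ell_n(\hat\Lambda)-\ell_n(\Lambda^{(k)})\le D_0/k$. Thus all reported and missing increments stay bounded. Upper semicontinuity of $\ell_n$ finishes the proof. ∎

### A.2. Proof of Lemma 2

Insert $1\lesssim\delta\sum_{j\le k_0}\Gamma^{(j)}(x,y)$ in the left side of (3). Write $\Gamma^{(j)}$ as an integral over chains $x=z_0,\dots,z_j=y$, and use

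$$|f(x)-f(y)|^\kappa\le j\sum_i|f(z_i)-f(z_{i-1})|^\kappa.$$

In each term, integrate out the other variables using $\int\Gamma(s,y)\nu(dy)\lesssim1$. This proves (3).

Assumption 4 with $y=s$, together with $\Gamma\lesssim1/\delta$, gives $\int g(s,y)\nu(dy)\gtrsim1/\delta$. Hence $d\asymp\delta^{-2}$ and $\bar K\gtrsim1/\delta$. Also $K\le1/(\alpha\delta)$.

Since $m_e\asymp\delta$ on the support of $g$, we have $\|w(y,\cdot)\|_{BV(J)}\lesssim\delta^{-3}$. Integrating over $y$ gives the variation bound for $d$.

To bound $p(s)$ below, apply (3) to $f=1_{[s,1]}$. Take $I=[0,\delta]$ if $s\le3\delta/4$, and $I=[s-\delta/4,s+3\delta/4]$ otherwise. The left side is bounded below, and the right side is at most $p(s)$. ∎

### A.3. Proof of Lemma 3

By (2), $\int_Ik(h-H)=-\int_I(k/d)(Ah)'$. Integration by parts gives (i).

For (ii), we first use (i) twice. The function $H-\Pi H=\Pi(h-H)$ is an integral of $h-H$ against a kernel of $BV$ norm $O(1/\delta)$. The function $A(h-H)$ at $s$ is an integral of $h-H$ against

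$$1\{y\ge s\}\int_{u<s}w(u,y)\,\nu(du)-1\{y<s\}\int_{v\ge s}w(y,v)\,dv,$$

whose $BV$ norm in $y$ is $O(\delta^{-2})$. Both kernels are supported within $\delta$ of $s$. Therefore $\Phi=AH$ satisfies

$$|H-\Pi H|\lesssim\eta\delta,\qquad|\Phi|\lesssim\eta,\qquad|\Phi'|\lesssim\eta/\delta. \tag{4}$$

We now use exponential weights, as in Combes and Thomas (1973). Let $J_0=\{0\}$, and let $H_k$ be the $\nu$-average of $H$ on $J_k$. For $k\ge1$, put

$$x_k^2=(H_k-H_{k-1})^2+\delta^{-1}\int_{J_k}(H-H_k)^2 .$$

Fix $k_*$ and a small $\beta>0$, and set $a_k=\exp(-\beta|k-k_*|)$. Define $\psi=\psi_k+a_k(H-H_k)$ on $J_k$, where $\psi_0=0$ and $\psi_k-\psi_{k-1}=a_k(H_k-H_{k-1})$.

By (2), summation by parts, $\Phi(1)=0$ and (4),

$$\int\frac{H(e)\psi(e)}{m_e}\,d\mu=-\int_J\psi\,\Phi'\lesssim\eta\sum_ka_kx_k. \tag{5}$$

If $e=(u,v]$ has $u\in J_j$ and $v\in J_k$, then $k-j$ is bounded and

$$\psi(e)-a_kH(e)=\sum_{j<i\le k}(a_i-a_k)(H_i-H_{i-1})-(a_j-a_k)\{H(u)-H_j\}.$$

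Each difference of weights is $O(\beta a_k)$. So replacing $\psi(e)$ by $a_kH(e)$ in (5) costs at most $C\beta\delta^{-1}\sum a_kx_k^2$. After this replacement, (3) applied to each $J_{k-1}\cup J_k$ bounds the integral below by $c\delta^{-1}\sum a_kx_k^2$.

Fix $\beta$ so small that $C\beta\le c/2$. Then

$$\sum a_kx_k^2\lesssim\delta\eta\sum a_kx_k\lesssim\delta\eta\Big(\sum a_kx_k^2\Big)^{1/2}.$$

Thus $x_{k_*}\lesssim\delta\eta$ for every $k_*$. It follows that $|\Pi H-H_k|\lesssim\delta\eta$ on $J_k$, and (4) gives (ii). ∎

## B. Proofs Related to Theorem 1

### B.1. Deviation Bounds

**Counts.** Let $\delta\ge n^{-2/3}$. A *rectangle* is a set $Q=\{e:u\in I,\ v\in I'\}$, where $I$ and $I'$ are intervals of length at most $3\delta$. Its size is $q=\nu(I)\nu(I')/\delta^2$, so $\mu(Q)\lesssim q$.

Fix a deterministic family of $O(n)$ weights $\pi(e)\in[0,C]$, including $1$, $\delta/m_e$ and $\delta^2/m_e^2$. W.h.p., simultaneously for all weights and rectangles,

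$$\Big|\int_Q\pi X_e\,d\mu_n-\int_Q\pi m_e\,d\mu\Big|\lesssim\delta(\rho^2\sqrt q+\rho^4). \tag{6}$$

The same holds with $m_e$ in place of $X_e$.

Indeed, a participant has boundedly many intervals in $Q$. By Assumption 1, the $k$th moment of their total contribution is at most $k!\,C^k\delta q$. Bernstein's inequality bounds the deviation by a multiple of $\sqrt{\delta q\log n/n}+\log n/n$, with any prescribed polynomially small failure probability. Take a union bound over rectangles with corners on a grid of mesh $n^{-2}$, and use monotonicity in $Q$.

**Coverage.** Now let $\delta$ be in either range. On an interval $I$ shorter than $\alpha\delta$, a participant has at most one prompt. The increment of $p_n$ there is a difference of two empirical subdistribution functions, each with expected mass $O(|I|/\delta)$. Bernstein's inequality and a grid of mesh $\delta/n$ give, w.h.p. and uniformly over $|I|\le\delta$,

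$$\sup|p_n-p|\lesssim\sqrt{\frac{\log n}n},\qquad\operatorname{osc}_I(p_n-p)\lesssim\sqrt{\frac{|I|\log n}{\delta n}}+\frac{\log n}n. \tag{7}$$

For a VC class, the $L^k$ norm of the supremum of the empirical process is at most a constant times the $L^{k\vee2}$ norm of the envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1). Hence, for $|I|\le\delta$,

$$\mathbb E\sup_I|p_n-p|^4\lesssim n^{-2},\qquad\mathbb E\operatorname{osc}_I(p_n-p)\lesssim\sqrt{|I|/(\delta n)}. \tag{8}$$

### B.2. Proof of Proposition 2

Work on the event (6). It also holds for the deformed counts $\theta X_e+(1-\theta)m_e$, for every $\theta\in[0,1]$. In Steps 1–4, $X_e$ denotes any one of these deformations, and $\Lambda$ is a corresponding maximizer.

Put $h=\Lambda^\circ-\Lambda^*$, $H=\Pi h$, $W=W_\Lambda$, $W^\circ=W_{\Lambda^\circ}$ and $\xi=W_{\Lambda^*}$. Suppose that

$$\omega:=\max\{\Omega(h),\rho\}\le\omega_0,$$

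where $\omega_0$ is a small constant. We show that $\omega\lesssim\rho$, and remove the supposition in Step 5.

**Step 1: linearization.** For a reported interval, $|h(e)|\le\omega\delta\le m_e/2$. Thus

$$\frac1{\Lambda^\circ(e)}=\frac1{m_e}-\frac{h(e)}{m_e^2}+O(\omega^2/\delta).$$

Consider a rectangle of size $q$, and let $\Delta$ be the signed measure in (6) with $\pi=\delta^2/m_e^2$. Near the rectangle, $h$ minus a constant is $O(\omega\delta)$. Its variation is $O(\delta)$, because $h$ is a difference of monotone functions with increments $O(\delta)$.

To integrate the term $h(v)$ against $\Delta$, split the range of $v$ into $\lceil1/\omega\rceil$ equal pieces and integrate by parts on each. Do the same for $h(u)$, keeping $u=0$ as a separate piece. By (6),

$$\Big|\int_Qh(e)\,d\Delta\Big|\lesssim\delta^2(\rho^2\sqrt{q\omega}+\rho^4).$$

Consequently,

$$\int_Q\Big\{\frac{X_e}{\Lambda^\circ(e)}-\frac{X_e}{m_e}\Big\}d\mu_n=-\int_Q\frac{h(e)}{m_e}\,d\mu+O(q\omega^2+\rho^2\sqrt{q\omega}+\rho^4).$$

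Apply this to $\{e\ni s\}$. Since $|\xi|\lesssim\rho^2$ by (6), we get

$$W^\circ=-Ah+O(\omega^2)\quad\text{on }J. \tag{9}$$

Next let $[a,b)\subset J$ and $q=(b-a)/\delta\le1$. We have

$$1\{a\in e\}-1\{b\in e\}=1_{[a,b)}(v)-1_{[a,b)}(u).$$

Applying the expansion to these two rectangles and using (2) gives

$$W^\circ(a)-W^\circ(b)=\xi(a)-\xi(b)-\int_a^bd\,(h-H)+O(q\omega^2+\rho^2\sqrt{q\omega}+\rho^4). \tag{10}$$

Moreover, $|\xi(a)-\xi(b)|\lesssim\rho^2\sqrt q+\rho^4$.

**Step 2: the layers.** Clipping raises $\Lambda$ on the left layer and lowers it on the right layer. A left endpoint is never in the right layer. If $u\in J$, then $v$ is not in the left layer.

An interval containing a point of $J^\circ$ therefore has $\Lambda(e)\ge\Lambda^\circ(e)$, with equality unless an endpoint lies in a layer. By (6),

$$|W-W^\circ|\lesssim\rho^2\quad\text{on }J^\circ. \tag{11}$$

Let $E=\{W(a)-W(b)\}-\{W^\circ(a)-W^\circ(b)\}$. We claim that

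$$\Lambda\ge\Lambda^\circ\text{ on }[a,b)\ \Longrightarrow\ E\le C(q\rho^2+\rho^4),\qquad \Lambda\le\Lambda^\circ\text{ on }[a,b)\ \Longrightarrow\ E\ge-C(q\rho^2+\rho^4). \tag{12}$$

In the first case, intervals with $v\in[a,b)$ have $\Lambda(e)\ge\Lambda^\circ(e)$ and contribute nonpositively. Those with $u\in[a,b)$ contribute zero unless $v$ is in the right layer, and then at most $X_e/\Lambda^\circ(e)$.

In the second case, intervals with $u\in[a,b)$ contribute nonnegatively. So do those with $v\in[a,b)$, unless $u$ is in the left layer, when the contribution is at least $-X_e/\Lambda^\circ(e)$.

The exceptional intervals form a rectangle of size $O(q\rho^2)$, so (6) proves (12).

**Step 3: the score is of second order.** Let $s\in J^\circ$. Since $\omega_0$ is small, $\Lambda(s)>0$. Let $a$ be the last jump of $\Lambda$ at or before $s$.

On $[a,s]$, the functions $\Lambda$ and $\Lambda^\circ$ are equal and constant. Since $\lambda\ge c_0$, this forces $s-a\le\omega\delta/c_0$. Now $W(a)=0$ and $|h-H|\le\omega\delta$. Thus (10) and (12) give $|W(s)|\lesssim\omega^2$.

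By (9) and (11), $|Ah|\lesssim\omega^2$ on $J^\circ$. This extends to $J$ because $|(Ah)'|\lesssim\omega/\delta$. Lemma 3 gives

$$\sup_J|Ah|+\Omega(H)\lesssim\omega^2. \tag{13}$$

**Step 4: the bound improves itself.** Suppose $\Omega(h)=\omega$; otherwise there is nothing to prove. For small $\omega_0$, (13) gives $\Omega(H)\le\omega/100$. On the closure of a layer, $h$ varies by $O(\rho^2\delta)$. So, for large $n$, some $s\in J^\circ$ has $|h(s)-H(s)|\ge\omega\delta/3$.

If $h(s)>H(s)$, let $a$ be the last jump at or before $s$, and let $b=s+\rho^2\delta$. The function $h$ decreases on $[a,s]$, and it never decreases faster than $C_0$. Hence $h-H\ge\omega\delta/4$ on $[a,b)$. Also $\Lambda\ge\Lambda^\circ$ there. By Lemma 1, (10) and (12),

$$0\le W(a)-W(b)\le-cq\omega+C(q\omega^2+\rho^2\sqrt q+\rho^4).$$

Since $q\ge\rho^2$ and $\omega_0$ is small, $\omega\lesssim\rho$.

If $h(s)<H(s)$, let $a=s-\rho^2\delta$. Let $b$ be the first jump after $s$, or $1$ if there is none. Then $W(b)=0$, because almost surely no reported interval contains $1$. As in Step 3, $b-s\le\omega\delta/c_0$. On $[a,b)$ we have $\Lambda\le\Lambda^\circ$ and $h-H\le-\omega\delta/4$. The reversed inequalities again give $\omega\lesssim\rho$.

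Thus no maximizer, for any $\theta$, has $C\rho<\Omega(h)\le\omega_0$.

**Step 5: continuity.** Let $\mathcal M$ be the set of pairs $(\theta,\Lambda)$ such that $\Lambda\in\Theta_n$ is a maximizer for $\theta$ and $\Lambda(1)\le M$. Choose the data-dependent constant $M$ larger than $\hat\Lambda(1)$, $\Lambda^*(1)$ and $n\int(X_e+m_e)\,d\mu_n$, computed with the observed counts.

Each fiber of $\mathcal M$ over $\theta$ is convex. It is nonempty, since by (1) a maximizer with no mass on $\{p_n=0\}$ obeys the bound $M$.

The set $\mathcal M$ is closed. Indeed, the likelihood is jointly upper semicontinuous, it is continuous in $\theta$ at each competitor whose jumps are all positive, and such competitors approach the supremum. So $\mathcal M$ is compact with nonempty connected fibers over $[0,1]$, and is therefore connected. The map $\Lambda\mapsto\Omega(\Lambda^\circ-\Lambda^*)$ is continuous on it.

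At $\theta=0$, the step function that agrees with $\Lambda^*$ at every prompt is a maximizer. By (6) and the lower bound on $d$, every subinterval of $J$ of length $C\rho^4\delta$ contains a prompt. This maximizer therefore has $\Omega(h)\lesssim\rho^2$.

By Step 4 and connectedness, $\Omega(h)\le C\rho$ throughout $\mathcal M$, and in particular at $(1,\hat\Lambda)$. The other two claims follow from (13). ∎

### B.3. Proof of Proposition 3

**An exact decomposition.** Let $\varphi=1_{(0,t]}/p$. Let $\varphi_e$ and $\hat\varphi_e$ be its averages over $e$ with respect to $d\Lambda^*$ and $d\hat\Lambda$. Identity (1) gives

$$\hat\Lambda(t)-\Lambda^*(t)=L_n'+B_n+E_n, \tag{14}$$

$$L_n'=\int(X_e-m_e)\varphi_e\,d\mu_n,\qquad E_n=\int X_e(\hat\varphi_e-\varphi_e)\,d\mu_n .$$

In this section $J_0=(0,\tau_0)$. Let $V_k$ be the variation of $\varphi$ over the points of $(0,1]$ within $2\delta$ of $J_k$. Assumption 5 and Lemma 2 give $\sum_kV_k\lesssim1$.

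The difference $L_n-L_n'$ is an average of independent centered terms bounded by $\sum_kV_kN_i(J_k)$. Each has $L^2$ norm $O(\sqrt\delta)$. Thus $L_n-L_n'=O_p(\sqrt{\delta/n})=o_p(r_n+n^{-1/2})$.

On the event that $p_n>0$ on $(0,t]$, condition on the designs. Then $\Lambda^{\rm or}(t)-\Lambda^*(t)-L_n$ is centered, with variance at most

$$n^{-1}\sup_{(0,t]}|1/p_n-1/p|^2\,\mathbb EN(1)^2.$$

By (7), it is $o_p(n^{-1/2})$. It remains to analyze $E_n$ and $B_n$.

**The term $E_n$ when $\delta\ge n^{-2/3}$.** We show that, w.h.p.,

$$E_n=h(t)-H(t)+O(\delta\rho^2). \tag{15}$$

This suffices, since $\delta\rho^2/r_n\asymp(n\delta)^{-1/6}\sqrt{\log n}\to0$.

First replace $\hat\varphi_e$ by the average with respect to $d\hat\Lambda^\circ$. Intervals with an endpoint in a layer contribute $O(\delta\rho^2)$, by (6). The only other intervals affected start at $0$. For them, mass is moved within $(0,\tau_0+\rho^2\delta]$, where $\varphi$ varies by $O(\rho^2)$. So they also contribute $O(\delta\rho^2)$.

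The new average minus $\varphi_e$ equals $\int_e(\varphi-\varphi_e)\,dh/\hat\Lambda^\circ(e)$. If $e$ meets $J_k$, integration by parts bounds the numerator by $CV_k\rho\delta$. Replacing the denominator by $m_e$ therefore costs $O(\delta\rho^2)$ in total. By Fubini's theorem,

$$E_n=\int\chi_n\,dh+O(\delta\rho^2),\qquad\chi_n(s)=\int_{e\ni s}\frac{X_e}{m_e}\{\varphi(s)-\varphi_e\}\,d\mu_n .$$

The mean of $\chi_n$ is $\chi=1_{(0,t]}-\psi$, where $\psi(s)=\int_{e\ni s}\varphi_e\,d\mu$.

Let $c_k$ be the infimum of $\varphi$ within $2\delta$ of $J_k$. Apply (6) with the weight $\delta/m_e$ and with the weights $\delta(\varphi_e-c_k)/(V_km_e)$, restricted to intervals meeting $J_k$. This gives $|\chi_n-\chi|\lesssim V_k\rho^2$ on $J_k$. Since $|dh|(J_k)\lesssim\delta$, we may replace $\chi_n$ by $\chi$.

The function $\psi$ is continuous, constant on $(0,\tau_0]$, and zero at $1$. Hence

$$\int\chi\,dh=h(t)+\int_Jh\psi'=h(t)-H(t)+\int_J(h-H)\psi'-\int_JH\,d\chi. \tag{16}$$

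To bound the first integral on the right, let $e(s,y)$ be the interval between $s$ and $y$. Then

$$\psi'(s)=\int\operatorname{sign}(y-s)\,\varphi_{e(s,y)}\,g(s,y)\,\nu(dy),$$

and the same formula without $\varphi$ gives $p'$. For $s\in J_k$ and on the support of $g$, the function $s\mapsto\varphi_{e(s,y)}-c_k$ is $O(V_k)$ with derivative $O(V_k/\delta)$. Assumption 3 then gives $\|\psi'-c_kp'\|_{BV(J_k)}\lesssim V_k/\delta$.

By Assumption 5, $\sum_k\|\psi'\|_{BV(J_k)}\lesssim1/\delta$. Lemma 3(i), with $\eta\lesssim\rho^2$, now bounds $\int_J(h-H)\psi'$ by $C\delta\rho^2$.

For the last integral in (16), note that $\chi$ has bounded total variation, $|\chi|\le V_k$ on $J_k$, and $\chi(1)=0$. Replace $H$ on each block by one of its values there, and sum by parts. Since $H(0)=0$ and $\Omega(H)\lesssim\rho^2$, the integral is $O(\delta\rho^2)$. This proves (15).

**The term $B_n$ when $\delta\ge n^{-2/3}$.** Put $f=(p_n-p)/p$, which is constant on $(0,\tau_0]$. Divide $(\tau_0,t]$ into cells of length of order $\sqrt\rho\,\delta$, and attach $(0,\tau_0]$ to the first cell.

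On each cell, the increment of $\hat\Lambda-\Lambda^*$ is $O(\rho\delta)$. By (7) and $|p'|\lesssim1/\delta$, the oscillation of $f$ on a cell is $O(\rho^{1/4}\sqrt{\log n/n})$. Replacing $f$ by a constant on each cell gives

$$|B_n|\lesssim(\rho^{1/2}+\rho^{1/4})\sqrt{\log n/n}=o(n^{-1/2}).$$

**First bounds when $\delta<n^{-2/3}$.** Since $|\hat\varphi_e-\varphi_e|\le V_k$ when $e$ meets $J_k$, we have $\mathbb E|E_n|\lesssim\delta=o(n^{-1/2})$.

By (7), the event $\mathcal G=\{p_n\ge c\text{ on }(0,1-\delta]\}$ holds w.h.p. On it, (1) gives

$$\hat\Lambda(I)\lesssim\int_{e\cap I\ne\emptyset}X_e\,d\mu_n,\qquad I\subset(0,1-\delta]. \tag{17}$$

For $|I|\le\delta$, the right side has conditional mean $O(\delta)$ given the designs. Its second moment is $O(\delta^2+\delta/n)$. Summing over blocks and using (8), we obtain

$$\mathbb E\Big[1_{\mathcal G}\int_a^b|p_n-p|\,d(\hat\Lambda+\Lambda^*)\Big]\lesssim(b-a+\delta)\,n^{-1/2},\qquad0\le a<b\le t. \tag{18}$$

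Hence $B_n=O_p(n^{-1/2})$.

**The term $B_n$ when $\delta<n^{-2/3}$ and $n\delta\to\infty$.** Now let $h=\hat\Lambda-\Lambda^*$, without clipping. Put $\hat m_e=\hat\Lambda(e)$ and $z_e=(\hat m_e-m_e)/(\hat m_e+m_e)\in[-1,1]$.

The likelihood is concave on the segment from $\Lambda^*$ to $\hat\Lambda$ and is largest at $\hat\Lambda$. Its derivative at the midpoint is therefore nonnegative, which gives

$$\int(\hat m_e+m_e)z_e^2\,d\mu_n\le2\int(X_e-m_e)z_e\,d\mu_n. \tag{19}$$

Fix $M\ge2$. Divide $J$ into cells of length between $\delta/(2M)$ and $\delta/M$, and add the cell $\{0\}$. There are $O(M^2/\delta)$ products $Q=I\times I'$ of cells with $\mu(Q)>0$. They satisfy

$$\mathbb E\sum_Q\Big|\int_Q(X_e-m_e)\,d\mu_n\Big|\lesssim M^2(n\delta)^{-1/2}\to0.$$

By Hoeffding's inequality, $\max_Q|\mu_n(Q)-\mu(Q)|\to0$ in probability. Likewise, w.h.p. the intervals with an endpoint in any given cell of $J$ have $\mu_n$-mass $O(1/M)$.

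On $Q$, both $h(e)$ and $\delta z_e$ oscillate by at most $C(\hat\Lambda+\Lambda^*)(I\cup I')$. Also $\hat\Lambda(1-\delta)=O_p(1)$ by (17), and intervals with $v>1-2\delta$ contribute $O(\delta)$ to $\int m_e\,d\mu_n$.

Replacing $z_e$ by a constant on each $Q$ now bounds the right side of (19) by $o_p(1)+M^{-1}O_p(1)$, where the last factor does not depend on $M$. So (19) is $o_p(1)$. Since $\int\hat m_e\,d\mu_n=\int X_e\,d\mu_n=O_p(1)$, Cauchy–Schwarz gives $\int|h(e)|\,d\mu_n=o_p(1)$.

Use the same partition to pass from $\mu_n$ to $\mu$ on $\{v\le1-2\delta\}$. The error is at most a constant times

$$\big\{M^{-1}+M^2\max_Q|\mu_n(Q)-\mu(Q)|\big\}\,(\hat\Lambda+\Lambda^*)(1-\delta).$$

Thus

$$\Upsilon_n:=\int_{v\le1-2\delta}|h(e)|\,d\mu=o_p(1).$$

Next divide $(2\delta,t]$ into cells $I$ of length between $\delta/(2M)$ and $\delta/M$. The omitted segment $(0,2\delta]$ is negligible by (18).

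Let $l=\delta/M'$ with $M'\ge4$. Because $h(s)+C_0s$ is nondecreasing, $h(s)$ is at most its average over $[s,s+l]$ plus $C_0l$. It is also at least its average over $[s-l,s]$ minus $C_0l$. Apply this at both ends of each cell, and use (3) with $\kappa=1$ on the $l$-neighborhood of the cell. This gives

$$\sum_I|h(I)|\lesssim M/M'+MM'^2\,\Upsilon_n.$$

Letting $n\to\infty$ and then $M'\to\infty$ shows that $\sum_I|h(I)|=o_p(1)$ for each fixed $M$.

Finally, since $(\hat\Lambda+\Lambda^*)(I)\le|h(I)|+2\Lambda^*(I)$,

$$|B_n|\lesssim\sum_I\sup_I|f|\,|h(I)|+\sum_I\operatorname{osc}_I(f)\,\Lambda^*(I)+o_p(n^{-1/2}).$$

By (8) and $|p'|\lesssim1/\delta$, the second sum has expectation $O\{(Mn)^{-1/2}\}$. By Hölder's inequality, $\sqrt n$ times the first sum is at most

$$\Big(\sum_I|h(I)|\Big)^{1/2}\Big(\sum_I\frac{h(I)^2}{|I|}\Big)^{1/4}\Big(\sum_I|I|\,n^2\sup_If^4\Big)^{1/4}.$$

For fixed $M$, the last two factors are $O_p(1)$ by (17) and (8). The product is therefore $o_p(1)$. Letting $M\to\infty$ proves $B_n=o_p(n^{-1/2})$. ∎

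### B.4. Proof of Proposition 4

Fix $x\in\mathbb R$. Put $y=\Lambda^*(t)+H(t)+xr_n$ and $\tau=\inf\{s:\hat\Lambda(s)>y\}$. Then $Z_n\le x$ if and only if $\tau>t$.

By Proposition 2 and $r_n=o(\rho\delta)$, w.h.p. $\tau$ lies in a window $|s-t|\le C\rho\delta$. This window is contained in $J^\circ$.

The point $\tau$ is a jump of $\hat\Lambda$, so it maximizes $W=W_{\hat\Lambda}$. It also maximizes $s\mapsto-\int_t^sd\,(\hat\Lambda-y)$. Hence it maximizes

$$U(s)=W(s)-W(t)-\int_t^sd\,(\hat\Lambda-y).$$

Let $q=|s-t|/\delta$. By (10), (12) and $\Omega(H)\lesssim\rho^2$, uniformly on the window,

$$U(s)=\xi(s)-\xi(t)-\int_t^sd(u)\{\Lambda^*(u)-\Lambda^*(t)-xr_n\}\,du+O(q\rho^2+\rho^{5/2}\sqrt q+\rho^4).$$

Set $b=r_n/\lambda(t)$ and $s=t+bz$. Divide $U$ by

$$\tfrac12d(t)\lambda(t)b^2=\sigma(t)\sqrt{b/n}\asymp q_0^2,\qquad q_0=b/\delta\asymp(n\delta)^{-1/3}.$$

Since $\rho\asymp q_0^{3/4}(\log n)^{1/4}$ and $q_0\lesssim n^{-1/9}$, the remainder becomes $o(1)(1+|z|)$. The drift converges locally uniformly to $-z^2+2xz$. Throughout the window it is at most $-cz^2+C|z|$.

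The noise becomes

$$\mathbb B_n(z)=\frac{\xi(t+bz)-\xi(t)}{\sigma(t)\sqrt{b/n}},\qquad\text{where}\qquad\xi(s')-\xi(s)=\frac1n\sum_{i,j}\zeta_{ij}1\{s\le T_{ij}<s'\}\quad(s<s').$$

A participant has at most one prompt in the window. Given the designs, the relevant $\zeta_{ij}$ are therefore independent and centered. Doob's inequality gives $\mathbb E\sup_{|z|\le M}|\mathbb B_n(z)|\lesssim\sqrt M$ within the window. Summing over dyadic ranges of $|z|$ shows that $(\tau-t)/b=O_p(1)$.

Increments of $\mathbb B_n$ over disjoint intervals are uncorrelated. By Assumption 6, their variances converge to the interval lengths. The bound $\mathbb E(|\zeta_j|^3\mid\text{design})\lesssim\delta^{-2}$ makes the Lyapunov ratio $O\{(nb)^{-1/2}\}$, which tends to zero.

No participant contributes to two disjoint increments. Hence, for $z_1<z<z_2$,

$$\mathbb E\big[\{\mathbb B_n(z)-\mathbb B_n(z_1)\}^2\{\mathbb B_n(z_2)-\mathbb B_n(z)\}^2\big]\lesssim(z_2-z_1)^2.$$

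This moment bound and finite-dimensional convergence imply $\mathbb B_n\Rightarrow\mathbb B$ locally uniformly (Billingsley, 1999, Theorem 13.5).

The summands of $L_n$ are bounded by $C\{1+N_i(1)\}$, so they also satisfy Lyapunov's condition. A reported endpoint falls between $t$ and $t+bz$ with probability $O(q_0)$. Given the design, its $\zeta_j$ has $L^2$ norm $O(\delta^{-1/2})$. Conditional Cauchy–Schwarz then gives

$$|\operatorname{Cov}\{\mathbb B_n(z),\sqrt nL_n\}|\lesssim\frac{q_0\,\delta^{-1/2}}{\sqrt b/\delta}=\sqrt{q_0}\to0.$$

So $(\sqrt nL_n,\mathbb B_n)\Rightarrow(\gamma G,\mathbb B)$, with independent limits.

The process $\mathbb B(z)-z^2+2xz$ is continuous and has a unique maximizer, distributed as $x+Z$. Locally uniform convergence and tightness imply convergence of the maximizers (van der Vaart and Wellner, 1996, Theorem 3.2.2), jointly with $\sqrt nL_n$. Since $Z$ is symmetric and has a continuous distribution, $\mathbb P(x+Z>0)=\mathbb P(Z\le x)$. The proposition follows. ∎

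## C. Proofs Related to Theorem 2

### C.1. Proof of Theorem 2

Here $n\delta\lesssim1$, and $p=1-\epsilon\in(0,1)$ is constant on $(0,1-\delta]$. Conditioning on the prompts shows that

$$\int_0^t(p_n-p)\,d\Lambda^*=O_p(\sqrt{\delta/n}). \tag{20}$$

By Proposition 3, it suffices to prove that $\int_0^t(p-p_n)\,d\hat\Lambda\ge cn^{-1/2}$ w.h.p.

Call an interval *active* if it is reported and has a positive count. A *cluster* is the union of a connected family of overlapping active intervals, taken maximal. An active interval is *isolated* if it meets no other active interval.

Let $\mathcal F$ be generated by all prompts, all processes $N_i$, and the $R_{ij}$ of intervals with positive counts. The clusters are $\mathcal F$-measurable. Given $\mathcal F$, the remaining $R_{ij}$ are independent Bernoulli$(p)$ variables.

**Step 1: two counting facts.** For every interval $I$ of length $3\delta$,

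$$\mathbb E\exp\Big\{c_0\sum_iN_i(I)\Big\}\le\exp(3C_0n\delta)\lesssim1.$$

A union bound shows that, w.h.p., every such interval contains $O(\log n)$ events of the whole cohort.

Next fix $0<a<a'<1$. Let $\mathcal I$ count the participants whose first active interval inside $(a,a')$ exists and is isolated. Such an interval exists with probability bounded below, because $\mathbb P\{N(I)\ge1\}\ge\Lambda^*(I)^2/\mathbb EN(I)^2$. Each other participant has an active interval meeting it with probability at most $3C_0\delta$. Thus

$$\mathbb E\mathcal I\gtrsim n(1-3C_0\delta)^n\gtrsim n.$$

Isolated intervals are disjoint and have length at least $\alpha\delta$. Removing participant $i$ therefore changes $\mathcal I$ by at most $1+CN_i(1)$. The Efron–Stein inequality gives $\operatorname{Var}\mathcal I\lesssim n$. Hence $\mathcal I\gtrsim n$ w.h.p.

In particular, for every fixed $\beta>0$, w.h.p. there is an isolated interval in $(t-\beta,t)$. By (18), a cluster that straddles $t$ contributes $o_p(n^{-1/2})$ to our integral. On $\mathcal G$, the estimator has no mass in $(0,t]$ outside the clusters. So we need only consider clusters $U\subset(0,t]$.

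**Step 2: an exchange inequality.** By Lemma 1, the restriction of $\hat\Lambda$ to a cluster $U$ maximizes

$$\frac1n\sum_{e\subset U\text{ active}}X_e\log\Lambda(e)-\int_Up_n\,d\Lambda .$$

Let $\Lambda_U$ be any maximizer of the same criterion with $p$ in place of $p_n$. Adding the two optimality inequalities gives

$$\int_U(p-p_n)\,d\hat\Lambda\ge\int_U(p-p_n)\,d\Lambda_U. \tag{21}$$

Suppose $U=(u,v]$ is a single isolated interval. Then every measure on $U$ of mass $X_U/(np)$ is a maximizer of the second criterion. Let $s_U=v-\alpha\delta/2$ and $s_U'=v$. Choose $\Lambda_U$ to split its mass equally between these points. Applying (21) to the better of the two point masses improves its right side by

$$\frac{X_U}{2np}\,|p_n(s_U)-p_n(s_U')|.$$

For all other clusters, choose $\Lambda_U$ to be $\mathcal F$-measurable. Put $\Lambda^\dagger=\sum_{U\subset(0,t]}\Lambda_U$. Let $\mathcal U$ consist of the intervals counted in Step 1 for $(a,a')=(t/2,t)$. Then

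$$\int_0^t(p-p_n)\,d\hat\Lambda\ge\int(p-p_n)\,d\Lambda^\dagger+\frac{\Sigma}{2np}-o_p(n^{-1/2}),\qquad \Sigma=\sum_{U\in\mathcal U}|p_n(s_U)-p_n(s_U')|. \tag{22}$$

**Step 3: the first term is negligible.** The first-order conditions for $\Lambda_U$ give, for any interval $I$,

$$np\,\Lambda^\dagger(I)\le\sum_{e\text{ active},\ e\cap I\ne\emptyset}X_e.$$

Thus $\Lambda^\dagger(t)=O_p(1)$. By Step 1, w.h.p. $\max_{i,j}\Lambda^\dagger(e_{ij})\lesssim\log n/n$. Now

$$\int(p-p_n)\,d\Lambda^\dagger=\frac1n\sum_{i,j}(p-R_{ij})\Lambda^\dagger(e_{ij}).$$

There are $O_p(n)$ intervals with positive counts, and they contribute $O_p(\log n/n)$. Given $\mathcal F$, the other terms are independent and centered. Their total variance is at most

$$n^{-1}\Lambda^\dagger(t)\max_{i,j}\Lambda^\dagger(e_{ij})=O_p(\log n/n^2).$$

So the first term in (22) is $o_p(n^{-1/2})$.

**Step 4: the gain has order $n^{-1/2}$.** Since $d\gtrsim\delta^{-2}$, a participant has a prompt in any given subinterval of $J$ of length $\alpha\delta/4$ with probability bounded below. By Hoeffding's inequality and a union bound, w.h.p. every $[s_U,s_U')$ contains prompts of at least $cn$ participants.

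For each of these participants, $s_U$ and $s_U'$ lie in different intervals. By Step 1, both counts are zero for all but $O(\log n)$ of them.

Given $\mathcal F$, the quantity $n\{p_n(s_U)-p_n(s_U')\}$ is therefore a sum of two independent parts. One part is a sum of at least $cn/2$ independent differences of two Bernoulli$(p)$ variables. It is symmetric, with expected absolute value at least $c'\sqrt n$ because $0<p<1$. Adding an independent variable to a symmetric one cannot lower the expected absolute value.

Since $|\mathcal U|\gtrsim n$ w.h.p., it follows that $\mathbb E(\Sigma\mid\mathcal F)\gtrsim\sqrt n$ w.h.p.

At most $2n|\mathcal U|\le2n^2$ of the $R_{ij}$ enter $\Sigma$. Each interval $e_{ij}$ meets boundedly many members of $\mathcal U$, so each $R_{ij}$ changes $\Sigma$ by $O(1/n)$. The Efron–Stein inequality gives $\operatorname{Var}(\Sigma\mid\mathcal F)\lesssim1$.

Hence $\Sigma\gtrsim\sqrt n$ w.h.p., and (22) proves the theorem. ∎

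### C.2. Proofs for Section 5.5

**Corollary 2.** Under Condition M, there are at least $cn/\delta$ prompts. So $\hat p-p=O_p(\sqrt{\delta/n})$, and (20) holds for every $\delta$. By the definition of $B_n$,

$$\frac1p\int_0^tp_n\,d\hat\Lambda=\hat\Lambda(t)-B_n+\frac1p\int_0^t(p_n-p)\,d\Lambda^*.$$

Thus $\tilde\Lambda(t)=\hat\Lambda(t)-B_n+O_p(\sqrt{\delta/n})$. The last term is $o_p(r_n+n^{-1/2})$. Propositions 3 and 4 give the result. ∎

**Corollary 3.** Along subsequences, the normalized error of each group converges to a continuous symmetric law, by Theorem 1 or Corollary 2. Each estimate therefore exceeds $\Lambda^*(t)$ with probability tending to $1/2$. The groups are independent, so all $k$ estimates fall on the same side with probability tending to $2^{1-k}$. ∎

**Proposition 5.** Add to $\Lambda^*$ a smooth bump centered at $t$, of height $ar_n$ and width $Car_n$. Choose $C$ so that the intensity stays in $[c_0/2,2C_0]$.

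Only intervals with an endpoint in the bump are affected, and they have $\mu$-mass $O(ar_n/\delta)$. The Kullback–Leibler divergence between the laws of the observed data is at most

$$n\int\frac{\{\Lambda_n(e)-m_e\}^2}{m_e}\,d\mu\lesssim n\,\frac{(ar_n)^2}{\delta}\cdot\frac{ar_n}{\delta}\lesssim a^3 .$$

Pinsker's inequality gives the total variation bound. For small $a$, the two-point argument excludes error $o_p(r_n)$ under both laws.

Suppose an estimator had the oracle's Gaussian limit under both laws. Since $\sqrt n\,r_n\gtrsim1$, its probabilities of exceeding $\Lambda^*(t)$ would asymptotically differ by at least $ca$. For small $a$, this contradicts the bound $Ca^{3/2}$. ∎
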